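\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{A short proof of the weak representation of finite elements\\ by two-hidden-layer ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Jin's theorem that two-hidden-layer ReLU neural networks weakly represent all piecewise linear functions, continuous or not, on a mesh of convex polytopes. The numbers of neurons and the $L^\infty$ bound are the original ones, and the domain need not be convex. The weights for an element are read off from the maximum point of one smooth function, and a single identity verifies the resulting neuron. On convex domains the same identity also leads to a smaller first hidden layer.
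\end{abstract}

\section{Introduction}
ReLU neural networks (NNs) compute exactly the continuous piecewise linear functions \cite{arora}, and their relation to linear finite elements is studied in \cite{he}. The recent works \cite{brunck,zimmermann} show that two hidden layers suffice in every dimension. Discontinuous finite element functions can be represented exactly if a step activation is also allowed \cite{hujinxu,huxu}. For ReLU alone, Jin \cite{jin} introduced weak representation, which asks for equality away from a thin neighborhood of the element boundaries, with no increase of the $L^\infty$ norm. The main theorem of \cite{jin} achieves this with one first-layer neuron per directed hyperplane of the mesh, and one second-layer neuron per element plus a constant one. The exact representation theorems just mentioned do not give these sizes for ReLU NNs, and the only earlier proof known to us is the one in \cite{jin}.

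That proof has three substantial steps. It first finds a positive linear dependence among the facet normals of an element, by means of projections, a convex hull and a cited theorem on positive barycentric coordinates. It then solves a linear system for the gradient of the target function and moves the solution along this dependence. Finally, a long estimate with two auxiliary parameters shows that the neuron vanishes outside the element. Here the first two steps are replaced by the fact that a gradient vanishes at an interior maximum. This writes the target on an element as a constant minus a combination, with large coefficients, of the signed distances $g$ to the facet hyperplanes. We then replace every $g$ by $\max(g,\epsilon)$, after which the third step takes one line.

The layout of the network, including its first layer and the shift by the $L^\infty$ norm, is Jin's. What we contribute is the way its weights are found and verified. The maximization is borrowed from interior point methods, where the logarithmic barrier produces positive dual variables \cite[Section 11.2]{boyd}. Related identities have been used to localize neurons: \cite{lmy} treats the indicator function of a convex polytope by a volume formula (see also \cite{leeye}), and \cite[Section 3.1]{hujinxu} treats affine functions on a simplex by barycentric coordinates and step activations. Our proofs do not rely on any of these results.

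Section \ref{sec:net} fixes the class of networks. Section \ref{sec:fe} states and proves the theorem, and continues with the case of convex domains and an example. Section \ref{sec:conclusions} concludes.

\section{ReLU neural networks}\label{sec:net}
Let $\sigma(s):=\max(s,0)$, applied to vectors entry by entry. Following \cite{jin}, ${\rm FNN}(h_1,h_2)$ is the set of functions
\begin{equation}
f(x)=w_3\sigma(W_2\sigma(W_1x+b_1)+b_2),\quad x\in\R^n,
\end{equation}
with $W_1\in\R^{h_1\times n}$, $b_1\in\R^{h_1}$, $W_2\in\R^{h_2\times h_1}$, $b_2\in\R^{h_2}$ and $w_3\in\R^{1\times h_2}$. The output layer has no bias. We will use both ways of writing a maximum with $\sigma$:
\begin{equation}\label{eq:max}
\max(s,\epsilon)=\epsilon+\sigma(s-\epsilon)=s+\sigma(\epsilon-s).
\end{equation}

\section{Constant and linear finite elements}\label{sec:fe}
Let $\Omega\subset\R^n$ be a closed polytope, possibly nonconvex. A convex polytope mesh $\T$ of $\Omega$ is a family of $N_\T$ compact convex $n$-dimensional polytopes, called elements, whose union is $\Omega$ and whose interiors $\mathring\tau$ are pairwise disjoint. We write $\mathcal V_\T$ for the set of functions on $\Omega$ that are affine on each $\mathring\tau$, with arbitrary values elsewhere. For $\epsilon>0$ put
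\begin{equation}
\tau^\epsilon:=\{x\in\tau:d(x,\partial\tau)\geq\epsilon\},\qquad \Omega_\T^\epsilon:=\bigcup_{\tau\in\T}\tau^\epsilon.
\end{equation}

For each facet of an element $\tau$, take the signed distance to the hyperplane of that facet, positive on $\mathring\tau$. These affine functions form a finite set $G_\tau$. The sets $\tau$, $\mathring\tau$ and $\tau^\epsilon$ are given by $g\geq0$, $g>0$ and $g\geq\epsilon$, respectively, for all $g\in G_\tau$. The union $G_\T:=\bigcup_{\tau}G_\tau$ is the set of directed hyperplanes of the mesh. A facet hyperplane is \emph{interior} if it carries facets of elements on both of its sides, and \emph{boundary} otherwise. If there are $H_\T^i$ of the first kind and $H_\T^b$ of the second, then
\begin{equation}\label{eq:count}
\#G_\T=2H_\T^i+H_\T^b.
\end{equation}
This agrees with \cite{jin}, where $2H_\T^i+H_\T^b$ is likewise the number of directed hyperplanes.

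\subsection{Weak representation}
The following definition and theorem are Definition 1 and Theorem 1 of \cite{jin}.
\begin{definition}
A set of functions $\mathcal F$ weakly represents a set of functions $\mathcal V$ on $\T$ if, for every $v\in\mathcal V$ and every $\epsilon>0$, some $f\in\mathcal F$ satisfies $f=v$ on $\Omega_\T^\epsilon$ and $\norm{f}_{L^\infty(\Omega)}\leq\norm{v}_{L^\infty(\Omega)}$.
\end{definition}
\begin{theorem}\label{thm:main}
For every convex polytope mesh $\T$, the space $\mathcal V_\T$ is weakly represented on $\T$ by ${\rm FNN}(2H_\T^i+H_\T^b,N_\T+1)$.
\end{theorem}
\noindent Constant and linear finite element functions belong to $\mathcal V_\T$, so they are covered. Since the measure of $\Omega\setminus\Omega_\T^\epsilon$ tends to zero with $\epsilon$, they are also $L^p(\Omega)$ limits of networks of this fixed size for $1\leq p<\infty$.

The weights of the second layer come from one lemma.

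\begin{lemma}\label{lem:weights}
Let $\tau\in\T$, let $\ell$ be an affine function on $\R^n$, and let $K>0$. Then
\begin{equation}\label{eq:weights}
\ell=c-\sum_{g\in G_\tau}\alpha_g\,g\quad\text{on }\R^n
\end{equation}
for some constants $c\in\R$ and $\alpha_g\geq K$.
\end{lemma}
\begin{proof}
Put $t:=K\operatorname{diam}\tau$. The function $e^{\ell/t}\prod_{g\in G_\tau}g$ is zero on $\partial\tau$ and positive on $\mathring\tau$, so its maximum over the compact set $\tau$ is attained at some $z\in\mathring\tau$. The gradient of its logarithm vanishes at $z$, that is,
\begin{equation}
\nabla\ell+\sum_{g\in G_\tau}\alpha_g\nabla g=0,\qquad \alpha_g:=\frac{t}{g(z)}.
\end{equation}
Hence the affine function $\ell+\sum_g\alpha_g g$ is constant. Also $\alpha_g\geq K$, because $0<g(z)\leq\operatorname{diam}\tau$.
\end{proof}

\begin{proof}[\textbf{\upshape Proof of Theorem \ref{thm:main}}]
Fix $v\in\mathcal V_\T$ and $\epsilon>0$, and put $R:=\norm{v}_{L^\infty(\Omega)}$. For $\tau\in\T$, let $\ell$ be the affine function equal to $v+R$ on $\mathring\tau$, so that $0\leq\ell\leq2R$ on $\tau$. As $\Omega$ is bounded, we can choose $K>0$ with $\ell\leq K\epsilon$ on $\Omega$. Take $c$ and $\alpha_g$ from Lemma \ref{lem:weights} and define
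\begin{equation}\label{eq:psi}
\psi_\tau:=c-\sum_{g\in G_\tau}\alpha_g\max(g,\epsilon)=\ell-\sum_{g\in G_\tau}\alpha_g\,\sigma(\epsilon-g),
\end{equation}
where the equality follows from \eqref{eq:max} and \eqref{eq:weights}. The terms of the last sum are nonnegative, and they all vanish on $\tau^\epsilon$. At a point outside $\mathring\tau$ some $g$ is nonpositive, and its term is at least $K\epsilon$. Therefore
\begin{equation}\label{eq:three}
\sigma(\psi_\tau)=v+R\ \text{ on }\tau^\epsilon,\qquad
0\leq\sigma(\psi_\tau)\leq2R\ \text{ on }\mathring\tau,\qquad
\sigma(\psi_\tau)=0\ \text{ on }\Omega\setminus\mathring\tau.
\end{equation}
Since the sets $\mathring\tau$ are disjoint, the function
\begin{equation}\label{eq:f}
f:=\sum_{\tau\in\T}\sigma(\psi_\tau)-\sigma(R)
\end{equation}
equals $v$ on $\Omega_\T^\epsilon$ and satisfies $|f|\leq R$ on $\Omega$. Finally, $\max(g,\epsilon)=\epsilon+\sigma(g-\epsilon)$, so every $\psi_\tau$ is an affine function of the neurons $\sigma(g-\epsilon)$, $g\in G_\T$. These form a first layer of size \eqref{eq:count}, and the $N_\T+1$ terms of \eqref{eq:f} form the second.
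\end{proof}

The theorem is now proved, and the rest of this section is supplementary.

\begin{remark}
The proof in \cite{jin} also shows that the neuron of $\tau$ vanishes on all of $\R^n\setminus\tau$, a fact used there for approximation in $L^p(\R^n)$. Here it follows from the concavity of $\psi_\tau$. Take $\epsilon$ so small that $\tau^\epsilon$ contains a point $y$; then $\psi_\tau(y)\geq0$. For $x\notin\tau$, some point $q=(1-\theta)y+\theta x$ with $0<\theta<1$ lies on $\partial\tau$, and \eqref{eq:three} gives $0\geq\psi_\tau(q)\geq\theta\psi_\tau(x)$.
\end{remark}

\begin{remark}
The first version of \cite{jin} also argues from a single violated facet inequality. Its Eq.~(22), however, omits the linear part of the target function, and the revised version gives the longer estimate described in the introduction. In \eqref{eq:psi} the linear part is retained, and it is controlled by the choice of $K$.
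\end{remark}

When $\Omega$ is convex, the right-hand side of \eqref{eq:psi} can be implemented directly. Lemma \ref{lem:weights} is then unnecessary, and the $H_\T^b\geq n+1$ boundary neurons are replaced by $n$ neurons.

\begin{corollary}\label{cor:convex}
If $\Omega$ is convex, then $\mathcal V_\T$ is weakly represented on $\T$ by ${\rm FNN}(2H_\T^i+n,N_\T+1)$.
\end{corollary}
\begin{proof}
Let $G^i:=\{g\in G_\T:-g\in G_\T\}$, a set of size $2H_\T^i$. We first check that $g\in G_\tau$ belongs to $G^i$ whenever $g(y)<0$ for some $y\in\Omega$. On the facet $\tau\cap\{g=0\}$ choose a point $q$ that lies on no other hyperplane of the mesh. The segment $(q,y]$ lies in $\Omega\cap\{g<0\}$, so some element $\tau'$ contains points of it arbitrarily close to $q$. Thus $q\in\tau'$, and in fact $q\in\partial\tau'$, because $\tau$ does not meet the interior of another element. By the choice of $q$, the hyperplane $\{g=0\}$ carries a facet of $\tau'$. Hence $-g\in G_{\tau'}$.

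With $R$, $\ell$ and $K$ as in the proof of Theorem \ref{thm:main}, now put
\begin{equation}
\psi_\tau:=\ell-K\sum_{g\in G_\tau\cap G^i}\sigma(\epsilon-g).
\end{equation}
At each point of $\Omega\setminus\tau$ some $g\in G_\tau$ is negative, and this $g$ occurs in the sum. So \eqref{eq:three} holds with $\Omega\setminus\tau$ in place of $\Omega\setminus\mathring\tau$. The function \eqref{eq:f} therefore equals $v$ on $\Omega_\T^\epsilon$ and satisfies $|f|\leq R$ on every $\mathring\tau$, hence on $\Omega$ by continuity. For the first layer take $\sigma(\epsilon-g)$, $g\in G^i$, and $\sigma(x_j+B)$, $1\leq j\leq n$. When $B$ is large, the latter neurons equal $x_j+B$ on $\Omega$, so every $\ell$ is an affine function of them there.
\end{proof}

\subsection{Example}
Consider the L-shaped domain meshed by the squares $\tau=[0,1]^2$, $[1,2]\times[0,1]$ and $[0,1]\times[1,2]$. The lines $x_1=1$ and $x_2=1$ are interior and the other four lines are boundary, so Theorem \ref{thm:main} gives a network of size [2-8-4-1]. Let $v=x_1-x_2$ on $\mathring\tau$ and $v=0$ elsewhere. Then $R=1$, and for the element $\tau$ we have $\ell=1+x_1-x_2\leq3$ on $\Omega$, so we may take $K=3/\epsilon$. Any decomposition \eqref{eq:weights} with $\alpha_g\geq K$ can be used, for instance
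\begin{equation}
\ell=2K+2-Kx_1-(K+1)(1-x_1)-(K+1)x_2-K(1-x_2).
\end{equation}
Replacing each of $x_1$, $1-x_1$, $x_2$ and $1-x_2$ by its maximum with $\epsilon$ gives $\psi_\tau$.

\section{Conclusions}\label{sec:conclusions}
We reproved the weak representation theorem of \cite{jin} with its original hypotheses, layer sizes and $L^\infty$ bound. For each element, an interior maximum supplies the weights. The two expressions for $\max(g,\epsilon)$ do the remaining work: one shows that the neuron is localized to its element, and the other gives the size of the first layer. For convex domains we also reduced this size from $2H_\T^i+H_\T^b$ to $2H_\T^i+n$.

\end{document}
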